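# The Price of Poisson Flights: Sharp Limits on Passenger Pooling in Urban Aerial Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** The vertiport planning model of Wang, Jacquillat, and Vaze (2022) pools passengers by random splitting, which turns Poisson passenger arrivals into Poisson flight requests. We ask how much waiting can be saved on a route by another rule whose requests are Poisson at the same rate. ***Academic/practical relevance:*** Such rules leave the queuing network of aircraft unchanged, whereas pooling times drive customer demand. ***Methodology:*** We bound a bulk-service queue over all joint laws of two Poisson processes, and we solve a stopping problem with a prescribed distribution. ***Results:*** With $n>1$ passengers per flight on average and $Q>n$ seats, no such rule improves on random splitting by a factor above $(\sqrt n+1)/(\sqrt n-1)$, even if it knows all future arrivals. For each finite $Q$, online rules attain this factor in the limit $n\uparrow Q$, with a vanishing share of empty flights. Without a seat limit, as in the original model, we derive the exactly optimal online rule. Its mean wait lies strictly between $n-\sqrt n$ and the original value of $n-1$ mean interarrival times. ***Managerial implications:*** For $n=2,3,4$, changing one coefficient of the planning model cuts pooling times by about one third. With a fixed number of seats, however, waits under Poisson requests must diverge as flights fill up.

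**Keywords:** urban aerial mobility • passenger pooling • bulk-service queues • optimal stopping

## 1. Introduction

Electric air taxis typically have four to six seats, so urban aerial mobility (UAM) depends on pooling. Pooling lowers the cost per passenger, but it consumes part of the time that flying saves. A planner needs to know how small this loss can be.

Wang et al. (2022) embed pooling in a model that optimizes vertiports, fleets, and demand jointly. On a route with passenger rate $\chi$, each arriving passenger triggers a flight request with probability $1/n$. This *random splitting* makes the requests Poisson, as their queuing network requires. It yields a mean wait of $(n-1)/\chi$, which enters their demand function through a second-order cone constraint.

Waiting for exactly $n$ passengers would halve the wait, but the requests would no longer be Poisson. Two questions follow. How much waiting can be removed while keeping Poisson requests? Which rules achieve the saving? Poisson requests may depend on the passenger stream in complicated ways, so formulas that assume independent arrivals and services do not answer either question.

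We first prove a lower bound that holds under arbitrary dependence (Section 4.2). For every seat count and load factor, the mean wait $W$ of any rule with Poisson requests satisfies

$$W\ \ge\ \frac{\sqrt n-1}{\sqrt n+1}\,W_{\rm split}, \tag{1}$$

where $W_{\rm split}$ is the wait under random splitting with the same aircraft. The bound covers rules that know every future arrival.

We then show that the constant is sharp (Section 4.3). For each finite seat count, we construct online rules that attain (1) in the limit as the load factor tends to one. With four seats, they divide the wait by three.

Finally, we solve the online problem exactly when there is no seat limit, which is the setting of Wang et al. (Section 5). The optimal rule uses a pool-size threshold that *rises* with the time since the last request. It can be inserted into their model without adding a variable or a constraint (Section 6). All proofs are in the appendix.

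## 2. Literature Review

Queuing networks with Poisson requests are a standard model of vehicle sharing (He et al. 2017, Elmachtoub and Shi 2026). Wang et al. (2022) extend this approach to pooled flights. To our knowledge, their coefficient $n-1$ has not been improved under Poisson requests, and no sharp limit on such improvements is known.

A second stream studies waiting under a given dispatch process. Bailey (1954) analyzes bulk service, and Osuna and Newell (1972) relate waits to headway variability. Their formulas treat departures as independent of passenger arrivals. For demand-responsive dispatch, Wei et al. (2022) use martingales to compare clearing policies and establish the advantage of fixed batches. Our single-cycle identities are of this kind. Christou et al. (2026) study batching with lookahead. These works do not optimize dependence subject to a prescribed law of departures.

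Covariances between arrivals and services are known to enter heavy-traffic limits (Fendick et al. 1989), and quantile couplings maximize correlation (Whitt 1976). Together, these facts suggest our limiting constant. We establish an inequality at every load, with no assumption on the joint law, and match it online while keeping requests exactly Poisson. Our proof compares both streams with a constant-rate line. This device is familiar from upper bounds in network calculus (Jiang and Liu 2008), and we apply it in the opposite direction.

Our threshold rule relates to the inverse first-passage problem (Anulova 1980, Klump and Savov 2023). The closest optimality result is that of Beiglböck et al. (2018), who show that barriers solve distribution-constrained stopping problems for Brownian motion. The idea of removing extreme mass at a fixed rate also appears in De Masi et al. (2019), and our recursion resembles the lattice model of Brunet and Derrida (2015). A barrier is therefore the expected form of the solution. We derive it explicitly for Poisson counts, implement it at arrival epochs, and evaluate its cost.

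## 3. Background and Assumptions

We consider one route, that is, one ordered pair of vertiports.

- Passengers arrive according to a Poisson process $N$. We scale its rate to one. At rate $\chi$, all waits are divided by $\chi$.
- Aircraft have $Q\in\{2,3,\dots\}\cup\{\infty\}$ seats. Flights are requested at rate $1/n$, for a real number $n\in(1,Q)$. The load factor is $\ell=n/Q$, with $\ell=0$ if $Q=\infty$.
- Each request removes as many waiting passengers as possible, up to $Q$, including one who arrives at that instant. As in Wang et al., a pool that finds no aircraft leaves by ground, so aircraft availability does not affect pooling.
- The system starts empty.

A *rule* is a point process $F$ of requests on the same probability space as $N$. Let $X(t)$ be the number of waiting passengers. Following Little's law, we define the mean wait as

$$W=\limsup_{t\to\infty}\frac1t\int_0^t \mathbb E X(s)\,ds .$$

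We use three properties of rules.

- A rule is **Poisson** if $F$, viewed on its own, is a Poisson process of rate $1/n$. The joint law of $(N,F)$ is unrestricted.
- A rule is **online** if its request times are stopping times of a filtration with respect to which $N$ is a Poisson process. Randomization is allowed.
- An online rule is a **restart rule** if, after each request, it applies the same stopping rule afresh to the new arrivals. Its cycles are thus independent and identically distributed (i.i.d.).

Random splitting is a Poisson restart rule.

## 4. Limits of Poisson Pooling

One function captures the effect of the seat limit. For $y\in(0,1)$, let $\eta(y)$ be the positive root of $y\eta=1-e^{-\eta}$, and set

$$\Lambda(y)=\frac1{1-e^{-\eta(y)}},\qquad \Lambda(0)=1 .$$

**Lemma 1.** *The function $\kappa(y)=(1-y)\Lambda(y)$ decreases from $1$ at $y=0$ to $1/2$ as $y\uparrow1$. Moreover, $\mathbb E\sup_{u\ge0}\{yu-N(u)\}=y\Lambda(y)$ for $y\in(0,1)$.*

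### 4.1. Random Splitting

We first extend the benchmark to aircraft with finitely many seats.

**Proposition 1.** *If $Q=\infty$, then $W_{\rm split}=n-1$. Otherwise, $W_{\rm split}=\sigma/(1-\sigma)$, where $\sigma\in(0,1)$ solves $1+\sigma+\dots+\sigma^{Q-1}=n$. In both cases,*

$$W_{\rm split}\le\Lambda(\ell)(n-1).$$

*For fixed finite $Q$, $(1-\ell)W_{\rm split}\to(Q-1)/2$ as $n\uparrow Q$.*

### 4.2. A Lower Bound for All Poisson Rules

Poisson requests necessarily have lulls. A rule avoids a backlog during a lull only if passenger arrivals slow down at the same time. Lemma 2 measures both kinds of lulls against a line of slope $y$.

**Lemma 2.** *For every Poisson rule and every $y\in(0,1)$,*

$$\liminf_{t\to\infty}\mathbb E X(t)\ \ge\ y\,[\,n\Lambda(\ell y)-\Lambda(y)\,].$$

A suitable slope recovers the factor $\Lambda(\ell)$ of Proposition 1, so the load factor cancels from the comparison.

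**Theorem 1.** *For all $1<n<Q\le\infty$, every Poisson rule, online or not, satisfies*

$$W\ \ge\ \Lambda(\ell)\,(\sqrt n-1)^2\ \ge\ \frac{\sqrt n-1}{\sqrt n+1}\,W_{\rm split}.$$

In particular, random splitting is asymptotically optimal among Poisson rules as $n\to\infty$, uniformly in the load factor.

### 4.3. A Matching Construction

For small aircraft, Theorem 1 leaves room for a large gain. We obtain it by letting the number of flights in each period track the demand of the preceding period.

Let $H_\lambda$ be the Poisson distribution function with mean $\lambda$, and let $H_\lambda^{-1}$ be its quantile function. The **block rule** divides time into blocks of length $b$ and acts as follows at the end of block $k$.

1. Count the passengers $A_k$ who arrived in the block, and draw $U_k$ uniformly from $(H_b(A_k-1),H_b(A_k))$.
2. Set $B_{k+1}=H_{b/n}^{-1}(U_k)$.
3. Place $B_{k+1}$ requests independently and uniformly in block $k+1$.

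The first block uses an independent Poisson count $B_1$ with mean $b/n$.

**Theorem 2.** *The block rule is online and Poisson. Fix a finite $Q\ge2$, and let $W^*(n)$ be the infimum of $W$ over online Poisson rules. Then*

$$\lim_{n\uparrow Q}(1-\ell)W^*(n)=\frac{(\sqrt Q-1)^2}{2},\qquad \lim_{n\uparrow Q}\frac{W_{\rm split}}{W^*(n)}=\frac{\sqrt Q+1}{\sqrt Q-1}.$$

*The same limits hold for the infimum over block rules and for the infimum over all Poisson rules.*

Thus, knowledge of future arrivals has no first-order value in this limit. The block rule may request empty flights. Their long-run share is at most $1-\ell$, because loads average $n$ and never exceed $Q$.

## 5. The Rising-Threshold Rule

We now turn to exact optimality. Headways must be exponential, so some of them must be long. A good rule reserves the long headways for cycles in which few passengers arrive.

### 5.1. Construction

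Let $a=1-1/n$, $t_0=0$, and $G_{-1}\equiv0$. For $j=0,1,\dots$, define a continuous function $G_j$ and a time $t_{j+1}$ by

$$G_j=1\ \text{ on }[0,t_j],\qquad G_j'=G_{j-1}-aG_j\ \text{ on }(t_j,\infty),\qquad G_j(t_{j+1})=a. \tag{2}$$

Each step requires solving one scalar equation, because

$$G_i(t_j+x)=e^{-ax}\sum_{r=0}^{i}G_{i-r}(t_j)\frac{x^r}{r!}\qquad(0\le i\le j,\ x\ge0). \tag{3}$$

Call a possibly randomized stopping time $T$ *admissible* if it is exponential with mean $n$. The functions $G_j$ limit how small an undispatched pool can be.

**Lemma 3.** *The times $t_j$ are well defined and increase to infinity. On $(t_j,\infty)$, we have $G_j'<0$. Every admissible $T$ satisfies*

$$\mathbb P(N(t)\le j\mid T>t)\le G_j(t)\qquad\text{for all }j\ge0,\ t\ge0. \tag{4}$$

The **rising-threshold rule** acts only when a passenger arrives. Let $t\in[t_j,t_{j+1})$ be the time since the last request. Let $k$ be the number of arrivals since that request, including the current one. The rule requests a flight with probability

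$$q_k(t)=\begin{cases}0,&k\le j,\\[2pt] \dfrac{G_j(t)-a}{G_j(t)-G_{j-1}(t)},&k=j+1,\\[8pt] 1,&k\ge j+2.\end{cases} \tag{5}$$

These are probabilities because $G_{j-1}(t)\le a<G_j(t)$ on this interval. The rule never requests an empty flight.

### 5.2. Optimality

Define

$$w(n)=\frac1n\sum_{j\ge0}e^{-t_j/n}\Big(n-\sum_{i=0}^{j}G_i(t_j)\Big). \tag{6}$$

**Theorem 3.** *The rising-threshold rule is a Poisson restart rule with the following properties.*

1. *Its headway minimizes $N(T)$ in the convex order among admissible stopping times $T$.*
2. *If $Q=\infty$, it minimizes $W$ among all online Poisson rules, and $W=w(n)$.*
3. *If $Q<\infty$, it minimizes $W$ among Poisson restart rules, and*
$$W\le w(n)+\frac{2n\,w(n)-n(n-1)}{2(Q-n)}.$$

The next result quantifies the gain in the original model.

**Proposition 2.** *For all $n>1$, we have $n-\sqrt n<w(n)<n-1$. There is also an absolute constant $c>0$ such that $w(n)\le n-c\sqrt n$ for all $n>1$.*

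The restriction to restart rules in part 3 is necessary. Near full load, it pays to carry information from one flight to the next.

**Proposition 3.** *Fix a finite $Q\ge2$. Any family of Poisson restart rules indexed by $n$ satisfies $\liminf_{n\uparrow Q}(1-\ell)W>(\sqrt Q-1)^2/2$.*

**Remark 1.** For restart rules, the bound $n-\sqrt n$ does not need the full Poisson property. If headways have mean $n$ and coefficient of variation $v$, then

$$W\ge\frac{n-1}{2}+\frac{(v\sqrt n-1)^2}{2}. \tag{7}$$

Suppose that aircraft reach a single-route vertiport as an independent Poisson stream of rate $\rho/n$, with $\rho<1$. The mean number of parked aircraft is then $\rho(1+v^2)/(2(1-\rho))$. Wang et al. use $\rho/(1-\rho)$ both to size the fleet and to secure charging time, in their Equations (16) and (18). That expression is exact only when $v=1$, and (7) then gives $W\ge n-\sqrt n$.

## 6. Managerial Insights

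The tables report rounded evaluations of the formulas above, in units of $1/\chi$. No proof depends on them.

### 6.1. A Better Coefficient for Vertiport Planning

Apply the rising-threshold rule independently on each route. The requests remain independent Poisson streams with unchanged rates, so the aircraft network keeps its law. In particular, the probability that a request finds an aircraft is unchanged. In the notation of Wang et al., their pooling constraint (10) becomes

$$\left\|\big(2\sqrt{w(n)},\ \delta_{ij}-\chi^+_{ij}\big)\right\|_2\le\delta_{ij}+\chi^+_{ij},$$

where $\delta_{ij}$ is the pooling time and $\chi_{ij}^+$ is the regularized passenger rate. By Theorem 3, no online Poisson rule supports a smaller coefficient.

**Table 1.** Mean Waits Without a Seat Limit

| $n$ | Fixed batches (not Poisson) | Bound $n-\sqrt n$ | Optimum $w(n)$ | Random splitting | Saving |
|---|---|---|---|---|---|
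| 2 | 0.50 | 0.59 | 0.65 | 1.00 | 35% |
| 3 | 1.00 | 1.27 | 1.32 | 2.00 | 34% |
| 4 | 1.50 | 2.00 | 2.05 | 3.00 | 32% |

Waits are inversely proportional to route demand. Under random splitting, the savings in Table 1 would therefore require about 50% more passengers per route.

### 6.2. The Effect of Seat Limits

The formula $n-1$ is conservative without a seat limit, but it becomes optimistic as aircraft fill up. By Theorem 1, no Poisson rule achieves it once $\Lambda(\ell)>(\sqrt n+1)/(\sqrt n-1)$. Table 2 shows that this occurs with four seats at a 90% load factor.

**Table 2.** Mean Waits with Four Seats

| Load factor | Formula $n-1$ | Lower bound (Theorem 1) | Rising threshold (upper bound) | Random splitting |
|---|---|---|---|---|
| 50% | 1.00 | 0.22 | 0.79 | 1.19 |
| 75% | 2.00 | 1.18 | 2.29 | 4.28 |
| 90% | 2.60 | 4.17 | 5.85 | 13.31 |

Dispatching each group of four gives full flights and a mean wait of only 1.5. An operator targeting high load factors should therefore use a fleet model that admits non-Poisson requests.

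## 7. Conclusion

Among rules with Poisson requests on a route, random splitting can be improved by a factor of at most $(\sqrt n+1)/(\sqrt n-1)$. Online rules attain this factor in the limit of full flights. Without a seat limit, a rising threshold is exactly optimal among online Poisson rules.

We have not determined the exact optimum with finitely many seats at moderate loads, or the best constant in Proposition 2. Our bounds also require Poisson requests on each route. They do not cover models that impose this property only on the total request stream of a vertiport.

## Appendix. Proofs

We use two standard facts.

**Kingman's bound** (Kingman 1962). If $Z_1,Z_2,\dots$ are i.i.d. with negative mean and finite variance, then
$$\mathbb E\max_{k\ge0}\sum_{i\le k}Z_i\le \frac{\operatorname{Var}Z_1}{2|\mathbb EZ_1|}.$$

**Poisson quantiles.** Let $\xi_\lambda=(H_\lambda^{-1}-\lambda)/\sqrt\lambda$. As $\lambda\to\infty$, $\xi_\lambda$ converges in $L^2(0,1)$ to the normal quantile function $\Phi^{-1}$. Indeed, the central limit theorem gives pointwise convergence, and all these functions have norm one.

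### A.1. Proof of Lemma 1

The map $\eta\mapsto(1-e^{-\eta})/\eta$ decreases from $1$ to $0$. Hence $\eta(y)$ is well defined and decreasing. Since $y\Lambda(y)=1/\eta$,

$$\kappa(y)=\frac1{1-e^{-\eta}}-\frac1\eta .$$

The derivative in $\eta$ is $\eta^{-2}-(2\sinh(\eta/2))^{-2}>0$. The limits at $\eta=0$ and $\eta=\infty$ are $1/2$ and $1$. This proves the first claim.

The process $\exp\{\eta(yu-N(u))\}$ is a martingale by the definition of $\eta$. It has no upward jumps and tends to zero. Optional stopping gives $\mathbb P(\sup_u\{yu-N(u)\}>x)=e^{-\eta x}$ for $x>0$. The supremum therefore has mean $1/\eta=y\Lambda(y)$. ∎

### A.2. Proof of Proposition 1

At each arrival, $X$ moves to $X+1$ with probability $1-1/n$ and to $(X+1-Q)^+$ otherwise. For the distribution $\pi_k=(1-\sigma)\sigma^k$, the balance equations at $k\ge1$ reduce to

$$\sigma=1-\frac1n+\frac{\sigma^Q}{n},$$

where $\sigma^\infty=0$. The equation at zero follows by summation. The chain is irreducible, monotone, and starts at zero, so $\mathbb EX(t)$ increases to $\sigma/(1-\sigma)$. For $Q=\infty$, this equals $n-1$.

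For finite $Q$, the equation for $\sigma$ reads $\sum_{k=0}^{Q-1}\sigma^k=n$. Set $z=-(Q-1)\ln\sigma$. Then $n-1=\sigma(1-e^{-z})/(1-\sigma)$, so

$$W_{\rm split}=\frac{n-1}{1-e^{-z}}.$$

Let $g(s)=e^{-zs}$. By convexity, the trapezoidal rules with $Q-1$ intervals and with one interval give

$$\sum_{k=0}^{Q-1}g\Big(\frac k{Q-1}\Big)-\frac{g(0)+g(1)}2\ge(Q-1)\int_0^1g,\qquad \frac{g(0)+g(1)}2\ge\int_0^1g .$$

Adding them yields $n\ge Q(1-e^{-z})/z$. Thus $z\ge\eta(\ell)$, and $W_{\rm split}\le\Lambda(\ell)(n-1)$.

As $n\uparrow Q$, we have $\sigma\uparrow1$ and $Q-n=\sum_{k<Q}(1-\sigma^k)\sim(1-\sigma)Q(Q-1)/2$. This gives the stated limit. ∎

### A.3. Proof of Lemma 2

For $0\le u\le t$, conservation of passengers gives

$$X(t)\ge N(t-u,t]-Q\,F(t-u,t],$$

with the convention $\infty\cdot0=0$. Rearranging, adding $yu$, and taking suprema, we obtain

$$\sup_{0\le u\le t}\{yu-QF(t-u,t]\}\ \le\ X(t)+\sup_{0\le u\le t}\{yu-N(t-u,t]\}.$$

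Each supremum involves only one process, so its expectation does not depend on the joint law. Each process, read backward from $t$, is Poisson with its original rate. Taking expectations and applying monotone convergence gives

$$\liminf_{t\to\infty}\mathbb EX(t)\ge\mathbb E\sup_{u\ge0}\{yu-QF(u)\}-\mathbb E\sup_{u\ge0}\{yu-N(u)\}.$$

The last expectation is $y\Lambda(y)$ by Lemma 1. For finite $Q$, substituting $u=nu'$ shows that the first expectation on the right is $Q\cdot\ell y\Lambda(\ell y)=ny\Lambda(\ell y)$. For $Q=\infty$, it is $y$ times the mean time of the first request, which is again $ny\Lambda(0)$. ∎

### A.4. Proof of Theorem 1

Choose $y=(\sqrt n-1)/(\sqrt n-\ell)\in(0,1)$. Then

$$\frac{ny}{1-\ell y}=\frac{\sqrt n(\sqrt n-1)}{1-\ell},\qquad \frac y{1-y}=\frac{\sqrt n-1}{1-\ell}.$$

Lemma 2 therefore gives

$$W\ge\frac{\sqrt n-1}{1-\ell}\,\big[\sqrt n\,\kappa(\ell y)-\kappa(y)\big].$$

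By Lemma 1, $\kappa(\ell y)\ge\kappa(y)$ and $\kappa(\ell y)\ge\kappa(\ell)$. The bracket is thus at least $(\sqrt n-1)\kappa(\ell)$, which proves the first inequality. The second follows from Proposition 1 and $n-1=(\sqrt n-1)(\sqrt n+1)$. ∎

### A.5. Proof of Theorem 2

The variables $U_k$ are i.i.d. uniform, and $A_k=H_b^{-1}(U_k)$. The counts $B_k$ are therefore i.i.d. Poisson with mean $b/n$. Uniform placement makes $F$ a Poisson process of rate $1/n$. Each block is scheduled from earlier arrivals and independent randomness, so the rule is online.

Because requests remove as many passengers as possible,

$$X(t)=\sup_{0\le s\le t}\{N(s,t]-QF(s,t]\}.$$

Suppose that $t$ lies in block $K+1$ and $s$ lies in block $j$. Then $N(s,t]\le A_j+\dots+A_{K+1}$ and $F(s,t]\ge B_{j+1}+\dots+B_K$. With $Z_i=A_i-QB_{i+1}$, we obtain, for $K\ge1$,

$$X(t)\le A_K+A_{K+1}+\max_{1\le j\le K}\sum_{i=j}^{K-1}Z_i .$$

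Each $Z_i$ is a function of $U_i$, so these variables are i.i.d. Their mean is $-b(1-\ell)/\ell$. Let $r=Q/\sqrt n$ and $\varepsilon=\|\xi_b-\xi_{b/n}\|_2$. Since $\xi_b$ and $\xi_{b/n}$ have mean zero and norm one,

$$\operatorname{Var}Z_i=b\,\|\xi_b-r\xi_{b/n}\|_2^2=b\,[(r-1)^2+r\varepsilon^2].$$

Kingman's bound now yields

$$(1-\ell)W\le2b(1-\ell)+\frac\ell2\,[(r-1)^2+r\varepsilon^2].$$

Take $b=(1-\ell)^{-1/2}$ and let $n\uparrow Q$. Then $b(1-\ell)\to0$, $\varepsilon\to0$, and $r\to\sqrt Q$. The right side tends to $(\sqrt Q-1)^2/2$.

Conversely, Theorem 1 and Lemma 1 give $(1-\ell)W\ge(\sqrt n-1)^2/2$ for every Poisson rule. This proves the first limit for all three classes of rules. The second follows from Proposition 1. ∎

### A.6. Proof of Lemma 3

We have $G_0(t)=e^{-at}$. Suppose that $t_j>t_{j-1}$ is defined and that $G_{j-1}'<0$ on $(t_{j-1},\infty)$. By (2), $G_j'(t_j+)=a-a=0$ and

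$$(e^{at}G_j')'=e^{at}G_{j-1}'<0\qquad(t>t_j).$$

Hence $G_j'<0$ on $(t_j,\infty)$. By (3), $G_j$ tends to zero. Thus $t_{j+1}>t_j$ exists and is unique.

For an admissible $T$, set

$$u_j(t)=\mathbb P(N(t)\le j,\ T>t),\qquad \bar u_j(t)=e^{-t/n}G_j(t).$$

Equation (2) gives

$$\bar u_j'=\bar u_{j-1}-\bar u_j\qquad(t>t_j). \tag{8}$$

We prove $u_j\le\bar u_j$ by induction, starting from $u_{-1}=\bar u_{-1}=0$. For $t\le t_j$, the claim is $u_j(t)\le\mathbb P(T>t)$.

Let $t>t_j$. On the event $\{N(t)\le j,\ T>t\}$, either no passenger arrives in $(t_j,t]$, or the last such arrival occurs at a time $s$ with $N(s-)\le j-1$ and $T\ge s$. The latter condition is predictable. The compensation formula and the strong Markov property give

$$u_j(t)\le e^{-(t-t_j)}u_j(t_j)+\int_{t_j}^te^{-(t-s)}u_{j-1}(s)\,ds .$$

By (8), the functions $\bar u_j$ satisfy this relation with equality. This completes the induction and proves (4).

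Finally, choose $T$ independent of $N$. For fixed $t$, (4) gives $G_j(t)\ge H_t(j)>a$ for all large $j$. Thus $t_{j+1}>t$ for all large $j$, and $t_j\to\infty$. ∎

### A.7. Proof of Theorem 3

**The rule is Poisson.** Let $T^*$ be its first request time, and let $p_k(t)=\mathbb P(N(t)=k,\ T^*>t)$. These functions are the unique solution of the triangular system

$$p_k'=(1-q_k)p_{k-1}-p_k,\qquad p_k(0)=\mathbf 1\{k=0\},\qquad p_{-1}=0 .$$

We verify that the continuous functions $p_k=\bar u_k-\bar u_{k-1}$ solve it. They have the correct initial values. Fix $t\in(t_j,t_{j+1})$.

- For $k\le j$, the equation follows from (8) and $q_k=0$.
- For $k\ge j+2$, both sides vanish.
- For $k=j+1$, we have $p_{j+1}=e^{-t/n}-\bar u_j$, so $p_{j+1}'=p_j-e^{-t/n}/n$. The equation thus requires $q_{j+1}p_j=e^{-t/n}(G_j-a)$, which is (5).

Summing over $k$ gives $\mathbb P(T^*>t)=e^{-t/n}$. Hence $T^*$ is admissible and attains equality in (4). The headways are i.i.d. exponential, so the rule is Poisson.

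**Part 1.** For an admissible $T$, let $L=N(T)$ and $C=\int_0^TN(s)\,ds$. We have

$$\mathbb P(L>k)\le\mathbb P(T>k/2)+\mathbb P(N(k/2)>k).$$

Thus every moment of $L$, and of $C\le TL$, is bounded uniformly over admissible $T$. Wald's identity gives $\mathbb EL=n$. For each integer $j\ge0$, compensation and (4) give

$$\mathbb E(L-j-1)^+=\int_0^\infty\mathbb P(N(s)>j,\ T>s)\,ds\ \ge\ \int_{t_j}^\infty\big(e^{-s/n}-\bar u_j(s)\big)\,ds, \tag{9}$$

with equality for $T^*$. For nonnegative integer variables with equal means, these inequalities characterize the convex order.

**Part 2.** Integrate (8), with index $i$, over $(t_j,\infty)$ and sum over $i\le j$. This gives $\int_{t_j}^\infty\bar u_j=\sum_{i\le j}\bar u_i(t_j)$. The right side of (9) is therefore the $j$th summand in (6). Summing (9) over $j$ yields

$$\mathbb EC=\tfrac12\,\mathbb E[L(L-1)]\ \ge\ n\,w(n), \tag{10}$$

with equality for $T^*$. For $Q=\infty$, the renewal-reward theorem gives $W=w(n)$ under the rising-threshold rule.

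Now consider any online Poisson rule, with request times $S_1<S_2<\cdots$ and $S_0=0$. Let

$$C_k=\int_{S_{k-1}}^{S_k}\big(N(s)-N(S_{k-1})\big)\,ds .$$

By the strong Markov property, each headway is admissible for the arrival process restarted at $S_{k-1}$. Hence $\mathbb EC_k\ge nw(n)$, and $\mathbb EC_k^2\le M$ for some $M$ depending only on $n$. Fix $\epsilon\in(0,1)$ and let $K=\lfloor(1-\epsilon)t/n\rfloor$. The Cauchy–Schwarz inequality gives

$$\mathbb E\int_0^tX(s)\,ds\ \ge\ \sum_{k\le K}\mathbb E[C_k;\,S_K\le t]\ \ge\ K\Big(nw(n)-\sqrt{M\,\mathbb P(S_K>t)}\Big).$$

Since $\mathbb P(S_K>t)\to0$, we obtain $W\ge(1-\epsilon)w(n)$. Let $\epsilon\downarrow0$.

**Part 3.** Under a Poisson restart rule, let $L_k$ be the number of arrivals in cycle $k$. The number of passengers left behind satisfies $R_k=(R_{k-1}+L_k-Q)^+$. This chain is positive recurrent because $n<Q$. Its stationary law is that of

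$$R=\max_{k\ge0}\sum_{i\le k}(L_i-Q).$$

The variable $R_{k-1}$ is independent of cycle $k$. Applying the renewal-reward theorem to the returns of this chain to zero gives

$$W=\frac{\mathbb EC}{n}+\mathbb ER. \tag{11}$$

The rising-threshold rule minimizes the first term by (10). A maximum of finitely many partial sums is convex in each $L_i$. Replacing the variables one at a time, using part 1, and passing to the limit shows that the rule also minimizes $\mathbb ER$. For this rule, (10) gives $\operatorname{Var}L=2nw(n)-n(n-1)$. Kingman's bound completes the proof. ∎

### A.8. Proof of Proposition 2 and Remark 1

**Lower bounds.** Let $T$ be a stopping time with mean $n$ and finite variance. Define $L$ and $C$ as above, and let $D=L-T$. Wald's identities give $\mathbb ED=0$ and $\mathbb ED^2=n$. The identity in (10) still holds, so

$$\frac{\mathbb EC}{n}=\frac{n-1}2+\frac{\operatorname{Var}L}{2n}. \tag{12}$$

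If $T$ has standard deviation $vn$, the triangle inequality gives $\operatorname{Var}L\ge(vn-\sqrt n)^2$. Every restart rule has $W\ge\mathbb EC/n$, which proves (7).

If $T$ is admissible, then $\operatorname{Var}L=n^2+n+2\operatorname{Cov}(T,D)$. Expanding the square of $D+(T-n)/\sqrt n$ shows that

$$\operatorname{Var}L=(n-\sqrt n)^2+\sqrt n\;\mathbb E\Big[\big(L-\sqrt n-(1-n^{-1/2})T\big)^2\Big].$$

Because $L$ is an integer,

$$\operatorname{Var}L\ge(n-\sqrt n)^2+\sqrt n\,d(n),\qquad d(n)=\mathbb E\Big[\operatorname{dist}\big(\sqrt n+(n-\sqrt n)Y,\ \mathbb Z\big)^2\Big], \tag{13}$$

where $Y$ is exponential with mean one. The function $d$ is continuous and positive on $(1,\infty)$. Applying (12) and (13) to $T^*$ gives $w(n)>n-\sqrt n$.

**Upper bounds.** Under random splitting, $N(t)$ given $T>t$ is Poisson with mean $at$. Inequality (4) is then strict for $j=1$ and $0<t\le t_1$. Hence (10) is strict, and $w(n)<n-1$.

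For the last bound, let $s=n/2$. Draw $U$ uniformly from $(H_s(N(s)-1),H_s(N(s)))$, and let $T_0$ be an independent exponential variable with mean $n$. Set $T=T_0$ if $T_0\le s$, and $T=s-n\ln U$ otherwise. This stopping time is admissible by memorylessness. Arrivals after $s$ are independent of $T$, and stopping by time $s$ is independent of all arrivals. Therefore

$$\mathbb EC=\tfrac12\mathbb ET^2+\mathbb E\big[(T-s)^+(N(s)-s)\big]=n^2-e^{-1/2}\,n\sqrt{n/2}\;\mathbb E[\xi_s(U)\ln U].$$

As $n\to\infty$, the last expectation tends to $\mathbb E[\Phi^{-1}(U)\ln U]$. This limit is positive, as it is the covariance of two strictly increasing functions of $U$. By (10), there are $c_0>0$ and $n_0$ such that $w(n)\le n-c_0\sqrt n$ for $n\ge n_0$. Since $w(n)<n-1$, the constant $c=\min\{c_0,n_0^{-1/2}\}$ works for all $n>1$.

**Parked aircraft.** Regard each request that finds an aircraft as the start of a service, and every other request as the start of a vacation. Parked aircraft then form the waiting line of an $M/G/1$ queue with multiple vacations. Services and vacations both have the headway law. In this queue, the mean wait is the Pollaczek–Khinchine wait plus the mean residual vacation (Fuhrmann and Cooper 1985). With $m=n(1+v^2)/2$, it equals $\rho m/(1-\rho)+m$. Multiplying by the arrival rate $\rho/n$ gives the formula in Remark 1. ∎

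### A.9. Proof of Proposition 3

Let $R$ be stationary and independent of $L$. Set $R'=(R+L-Q)^+$ and $I=(Q-R-L)^+$. Then $R'-I=R+L-Q$, $R'I=0$, and $R'$ has the law of $R$. Also, $\mathbb ER^2<\infty$ because $L$ has an exponential tail. Taking first and second moments gives

$$\mathbb EI=Q-n,\qquad 2(Q-n)\,\mathbb ER=\operatorname{Var}L-\operatorname{Var}I .$$

Since $0\le I\le Q$, we have $\operatorname{Var}I\le Q(Q-n)$. By (11) and (13),

$$(1-\ell)W\ \ge\ \frac{(n-\sqrt n)^2+\sqrt n\,d(n)}{2Q}-\frac{Q-n}{2}.$$

As $n\uparrow Q$, the right side tends to $(\sqrt Q-1)^2/2+d(Q)/(2\sqrt Q)$, and $d(Q)>0$. ∎
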